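\documentclass[10pt,final,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}

\newenvironment{theorem}{\begin{thm}\rm }{\hfill $\lrcorner$ \end{thm}}
\newenvironment{corollary}{\begin{cor}\rm }{\hfill $\lrcorner$ \end{cor}}
\newenvironment{definition}{\begin{defi}\rm }{\hfill $\lrcorner$ \end{defi}}
\newenvironment{remark}{\begin{remm}\rm }{\hfill $\lrcorner$\end{remm}}
\newenvironment{proofof}[1]{\noindent {\em Proof of #1:}}{\hfill $\blacksquare$\vspace{2mm}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
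\newcommand{\nz}{\!\setminus\!\{0\}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Admissible cone fields for differential positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks which cone fields are admissible, in the sense that some continuous-time system is strictly differentially positive with respect to them on the whole state space. On closed manifolds the answer depends on the dimension. In the uniform topology, admissible cone fields are dense on surfaces and nowhere dense in every dimension $n\geq 3$. On the torus $\torus^n$, $n\geq2$, the obstruction takes a sharp form. A constant cone field is a limit of admissible ones if and only if its cone is linearly isomorphic to the orthant. An admissible cone field fits between two constant coaxial round cones if and only if the ratio of their radii exceeds $n-1$.
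\end{abstract}

\section{Introduction}

Every closed, pointed, solid convex cone is contracted by some linear system. In Perron-Frobenius theory \cite{Birkhoff1957,Bushell1973} and in the theory of monotone systems \cite{Smith1995}, the cone is therefore a free modeling choice. Differential positivity, introduced by Forni and Sepulchre \cite{FS}, replaces the cone by a field of cones on a manifold and requires the linearized flow to respect it. The order induced by a cone field may have closed curves, which brings oscillators and networks of phases within reach of Perron-Frobenius arguments. In practice the cone field is often chosen first, usually with polyhedral or round cones, and the dynamics is then tested against it \cite{Forni2015,MS2018a}.

The present paper asks whether that choice is still free. Call a cone field on a closed manifold \emph{admissible} if at least one flow is strictly differentially positive with respect to it. Which cone fields are admissible? If a cone field is not, does a small adjustment of its cones make it so?

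Earlier work approaches the pair formed by a system and a cone field from other sides. Converse results start from the system and build the cones, from Koopman eigenfunctions \cite{Mauroy2015} or from a dominated splitting \cite{Sambarino2014}. Studies of consensus fix a cone field on a torus or a Lie group and verify strict positivity on a proper subset of the state space \cite{Forni2015,MS2018a,MS2018b}. Recent results on recurrence assume that a system contracting a homogeneous cone field is given \cite{Niu2026}. In Lorentzian geometry, flows that map light cones into light cones are studied as causally decreasing flows \cite{Harris2001} or causal symmetries \cite{Garcia2004}. We know of no earlier result on the size of the set of admissible cone fields, or on which cone fields lie in its closure.

The main result is a dichotomy in the uniform topology. On a closed surface, every cone field can be approximated by admissible ones. On a closed manifold of dimension at least three, an open and dense set of cone fields is contracted by no flow. The obstruction comes from closed conal curves, the very feature that separates differential positivity from monotonicity. A second group of results concerns the torus $\torus^n$, $n\geq2$. No constant cone field is admissible there, and arbitrarily small adjustments repair this exactly when the cone is an orthant in some basis. For round cones, the inner and outer bounds on the cone field must differ by a factor larger than $n-1$, and every such factor suffices.

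Several ingredients are classical. The characterization of simplicial cones by traces goes back to Barker and Loewy \cite{Barker1975} and Tam \cite{Tam1977}, and the spectral bound that we pair with it is Hopf's \cite{Hopf1963,Eveson1995}. On surfaces the problem reduces to an inequality from Giroux's theory of convex surfaces \cite{Giroux1991}. One step in higher dimension is an instance of Gromov's convex integration for curves \cite{Gromov1986}. We include short proofs of the versions that we need.

Section \ref{sec:nutshell} gives the informal picture and Section \ref{sec:notation} fixes the terminology. Section \ref{sec:tools} presents an obstruction and a construction. They are applied to invariant cone fields in Section \ref{sec:invariant}. Section \ref{sec:general} treats arbitrary cone fields, and Section \ref{sec:example} works out an example on the unitary group. The appendix contains the proofs.

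\section{Admissibility in a nutshell}
\label{sec:nutshell}

Take a flow $\psi_t$ on $\torus^n=\real^n/2\pi\mathbb{Z}^n$. The displacement $\psi_t(x)-x$ is periodic, so the Jacobian $\partial\psi_t(x)$ averages to the identity at every time. If the flow contracts a cone field, then for large $t$ each Jacobian is nearly a positive map of rank one. If the cone field is also close to a constant cone $C$, the identity must nearly be a sum of rank one maps that preserve $C$.

For the orthant this is no contradiction, since the identity is the sum of the coordinate projections. The network
\begin{equation}
\label{eq:network}
\dot x_i=\sin x_i+\varepsilon\cos x_i\sum_{j=1}^n\sin x_j ,\qquad i=1,\dots,n,
\end{equation}
realizes that decomposition. For $\varepsilon=0$ its stretching concentrates on the walls $x_i=0$, and each wall contributes one projection. For small $\varepsilon>0$ it contracts a cone field within $O(\varepsilon)$ of the orthant. For a cone of any other shape, the identity has no such decomposition.

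A general manifold has no translations to average over. The argument survives in a small ball, however, if the flow moves the points of that ball very little. In dimension at least three this can be forced by the cone field itself. Draw two closed curves whose velocities lie just outside the cones, and open the cones slightly along them. The curves become conal, but no closed conal curve nearby can stray from them. A differentially positive flow must then leave them almost in place, together with the points where they meet. If these points are finely spread over a ball, the order holds the whole ball almost still.

\section{Preliminaries and standing conventions}
\label{sec:notation}

A \emph{cone} is a closed, convex, pointed cone with nonempty interior. Its dual is $C^*$, and $C\Subset C'$ means $C\nz\subseteq\inte C'$. A cone is \emph{simplicial} if it is generated by a basis. The map $v\mapsto\alpha(v)w$ is written $w\otimes\alpha$.

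A linear map $A$ is \emph{positive from $C$ to $C'$} if it maps $C\nz$ into $C'\nz$ and $\inte C$ into $\inte C'$. Its \emph{contraction ratio} $\kappa(A)$ is its Lipschitz constant for the Hilbert metrics of the two interiors. Birkhoff's theorem \cite{Birkhoff1957,Bushell1973} gives $\kappa(A)=\tanh(\Delta/4)\leq1$, where $\Delta$ is the diameter of $A(\inte C)$. In particular, shrinking $C$ or enlarging $C'$ does not increase the ratio.

The state space $\calX$ is a connected smooth manifold of dimension $n\geq2$, with a complete Riemannian metric. It is \emph{closed} if it is compact; manifolds have no boundary. A \emph{cone field} assigns to each $x$ a cone $\calK(x)\subseteq T_x\calX$, continuously for the Hausdorff distance between sets of unit vectors. The \emph{uniform topology} is that of uniform convergence on compact sets for this distance. By convexity, inclusions $\Subset$ over a compact set are open conditions.

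A cone field is \emph{smooth} if it is constant in a smooth frame near each point. It has \emph{shape} $C$ if all its cones are linearly isomorphic to $C$. The setting of \cite{FS} asks for smoothness and a fixed shape. Our constructions have both properties, and our obstructions need neither. A piecewise $C^1$ curve is \emph{conal} if its one-sided velocities lie in $\calK$, and \emph{strictly conal} if they lie in $\inte\calK$.

Let $\psi_t$ be the flow of a $C^1$ vector field $f$. The system $\dot x=f(x)$ is \emph{differentially positive} if
\begin{equation}
\label{eq:dp}
\partial\psi_t(x)\calK(x)\subseteq\calK(\psi_t(x))
\end{equation}
for all $x$ and all $t\geq0$. A $C^1$ map $\phi:\calX\to\calX$ \emph{contracts} $\calK$ if
\begin{equation}
\label{eq:strict}
\partial\phi(x)\big(\calK(x)\nz\big)\subseteq\inte\calK(\phi(x))\quad\mbox{for all }x .
\end{equation}

\begin{definition}
On a closed manifold, a system is \emph{strictly differentially positive} if it is differentially positive and $\psi_T$ contracts $\calK$ for some $T>0$. The cone field $\calK$ is \emph{admissible} if such a system exists.
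\end{definition}

The definition of strictness in \cite{FS} implies this one, and the systems constructed below satisfy both. On a closed manifold, \eqref{eq:strict} and Birkhoff's theorem give
\begin{equation}
\label{eq:decay}
\lim_{k\to\infty}\ \sup_x\kappa(\partial\phi^k(x))=0 .
\end{equation}

We will use the standard pointwise test \cite{Schneider1970}, \cite[Remark 1]{FS}. Suppose that $\calK$ equals a constant cone $C$ in a smooth frame. In that frame the linearization reads $\dot\xi=A(x)\xi$, with
\[
A(x)v=[V,f](x),\qquad [V,f]:=\partial f\,V-\partial V f ,
\]
where $V$ is the vector field with constant coordinates $v$. A \emph{contact pair} consists of nonzero $v\in C$ and $p\in C^*$ with $p(v)=0$. The system is differentially positive if and only if
\begin{equation}
\label{eq:test}
p(A(x)v)\geq0
\end{equation}
for all $x$ and all contact pairs. It passes the \emph{strict test} if \eqref{eq:test} is always strict. In that case $\psi_t$ contracts $\calK$ for every $t>0$.

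\section{An obstruction and a construction}
\label{sec:tools}

\subsection{Positive maps of negative trace}

\begin{definition}
A \emph{witness} for a pair of cones $(C_-,C_+)$ in $\real^n$ is a linear map $Q$ with
$Q(C_+\nz)\subseteq\inte C_-$ and $\tr Q<0$.
\end{definition}

A matrix that preserves the orthant has nonnegative trace. No other shape of cone has this property \cite{Barker1975,Tam1977}.

\begin{lemma}
\label{lem:witness}
If $C$ is not simplicial, there are cones $C_-\Subset C\Subset C_+$ such that $(C_-,C_+)$ has a witness.
\end{lemma}

A witness turns contraction of the Hilbert metric into a bound on a divergence.

\begin{lemma}
\label{lem:trace}
Let $Q$ be a witness for $(C_-,C_+)$ and let $\phi$ be a $C^1$ map from an open subset of $\real^n$ to $\real^n$. If $\partial\phi(x)$ is positive from $C_-$ to $C_+$ with ratio at most $1/(n-1)$, then
\begin{equation}
\label{eq:div}
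\dive\big(Q(\phi(x)-x)\big)\geq|\tr Q| .
\end{equation}
\end{lemma}

\subsection{Contraction from a Lie bracket}

A smooth vector field $Y$ is a \emph{symmetry} of $\calK$ if both $Y$ and $-Y$ are differentially positive. A symmetry contracts nothing. Two symmetries can nevertheless be combined to contract a nearby cone field.

\begin{prop}
\label{prop:bracket}
Let $\calX$ be closed and let $\calK$ be constant in a global smooth frame. Let $Y,Z$ be symmetries with $[Z,Y]\in\inte\calK$, and let $\theta\in\inte\calK^*$ be a smooth closed one-form. For all small $\varepsilon>0$, the vector field
$f=Y+\varepsilon\,\theta(Y)Z$
passes the strict test for the cone field
$\calK_\varepsilon=(I+\varepsilon Z\otimes\theta)\calK$.
\end{prop}

The network \eqref{eq:network} is the case of the orthant on $\torus^n$, with $Y_i=\sin x_i$, $Z_i=\cos x_i$ and $\theta=\sum_i dx_i$. Both vector fields have diagonal Jacobians, so they are symmetries, and $[Z,Y]=(1,\dots,1)$.

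\section{Invariant cone fields}
\label{sec:invariant}

\subsection{Compact Lie groups}

The simplest cone fields are obtained by translating a single cone. On a compact group they are never admissible.

\begin{theorem}
\label{thm:group}
Let $\calK$ be a left-invariant cone field on a compact connected Lie group of dimension $n\geq2$. Every differentially positive flow satisfies \eqref{eq:dp} with equality. Hence $\calK$ is not admissible.
\end{theorem}

For invariant convex cones, the restriction to proper subsets of the torus in the consensus literature is thus unavoidable.

\subsection{The torus singles out the orthant}

Theorem \ref{thm:group} treats all cones alike. The difference appears when the cones are allowed to move slightly.

\begin{theorem}
\label{thm:orthant}
The constant cone field $C$ on $\torus^n$ is a uniform limit of admissible cone fields if and only if $C$ is simplicial. If $C$ is not simplicial, it has a neighborhood in which no cone field is contracted by any $C^1$ map homotopic to the identity.
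\end{theorem}

The second statement covers discrete-time systems homotopic to the identity. It also covers flows that are required to respect the cones only after a fixed time horizon.

\subsection{A sharp threshold}

How far must the cones move? For a convex body $B\subseteq\real^{n-1}$, let $C(B):=\{(s,sy)\,|\,s\geq0,\,y\in B\}$.

\begin{theorem}
\label{thm:threshold}
Let $B=-B$ be a convex body in $\real^{n-1}$ and let $\lambda\geq1$. There exist $z\in\real^{n-1}$ and an admissible cone field $\calK$ on $\torus^n$ with
\begin{equation}
\label{eq:pinch}
C(B)\subseteq\calK(x)\subseteq C(z+\lambda B)\quad\mbox{for all }x
\end{equation}
if and only if $\lambda>n-1$. When $B$ is a Euclidean ball, one can take $z=0$.
\end{theorem}

No bound on the derivatives of $\calK$ is involved. On a network of $100$ phases, for instance, a cone field that stays between coaxial round cones of radii $1$ and $99$ is contracted by no flow, however it varies from point to point.

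\section{Arbitrary cone fields}
\label{sec:general}

\subsection{Admissible cone fields are dense on surfaces}

A closed surface with a cone field carries a vector field without zeros, so it is a torus or a Klein bottle. On the torus, an orientation distinguishes the two boundary rays of each cone. They are spanned by two vector fields $X_1,X_2$, the \emph{edge fields}. On the Klein bottle, edge fields and the strict test refer to the orientable double cover.

A vector field without zeros on the torus is \emph{Morse-Smale} if it has finitely many closed orbits, all hyperbolic, and every $\alpha$- or $\omega$-limit set is one of them.

\begin{theorem}
\label{thm:surface}
Let $\calK$ be a smooth cone field on a closed surface. Some smooth vector field passes the strict test for $\calK$ if and only if both edge fields are Morse-Smale.
\end{theorem}

\begin{corollary}
\label{cor:dense}
On a closed surface, admissible cone fields are dense in the uniform topology. Among smooth cone fields, they contain a set that is open and dense in the $C^r$ topology of the edge fields, for each $1\leq r<\infty$.
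\end{corollary}

\subsection{Admissible cone fields are nowhere dense for $n\geq3$}

Given a cone field $\calK$, use a partition of unity to fix a smooth vector field $e\in\inte\calK$ and a smooth one-form $\theta\in\inte\calK^*$ with $\theta(e)=1$. For a continuous function $h\geq0$, define the \emph{opened} cone field
\begin{equation}
\label{eq:open}
\calK^h(x):=\{v\,|\,v+h(x)\theta(v)e(x)\in\calK(x)\} .
\end{equation}
Its section by $\theta=1$ is that of $\calK$, dilated about $e$ by the factor $1+h$. Opening preserves the shape of each cone, and it preserves smoothness when $h$ is smooth. Moreover, $\calK^h\Subset\calK^{h'}$ wherever $h<h'$.

The next theorem does not require $\calX$ to be closed.

\begin{theorem}
\label{thm:pinning}
Let $n\geq3$. Suppose that an open set $\calV\subseteq\calX$ contains a closed strictly conal curve through a point $x_0$ at which $\calK(x_0)$ is not simplicial. For every $\eta>0$ there are a smooth function $h:\calX\to[0,\eta]$ with compact support in $\calV$, and a neighborhood $\calN$ of $\calK^h$, with the following property.

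Let $\psi_t:\calV\to\calX$, $0\leq t\leq T$, be $C^1$ local diffeomorphisms, jointly continuous in $(t,x)$, with $\psi_0(x)=x$. If they all satisfy \eqref{eq:dp} for some $\calK'\in\calN$, then the contraction ratios relative to $\calK'$ satisfy
\begin{equation}
\label{eq:floor}
\sup_{x\in\calV}\kappa(\partial\psi_T(x))>\frac1{n-1} .
\end{equation}
\end{theorem}

The bound does not depend on $T$, and the maps $\psi_t$ may come from an open system driven by any input. Uniform strict differential positivity makes the ratios tend to zero uniformly \cite[Theorem 2]{FS}. For cone fields in $\calN$, it therefore fails on every forward invariant region that contains $\calV$. A periodic orbit along which $f\in\inte\calK$, as in \cite[Corollary 2]{FS}, is a closed strictly conal curve, so $\calV$ may be any neighborhood of such an orbit.

On a closed manifold, closed strictly conal curves always exist. This leads to the main result.

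\begin{theorem}
\label{thm:main}
On a closed manifold of dimension $n\geq3$, admissible cone fields are nowhere dense in the uniform topology. The same holds within the smooth cone fields of any fixed shape that is not simplicial.
\end{theorem}

The second statement includes the light cones of time-oriented Lorentzian metrics.

\begin{remark}
Two restrictions in Theorem \ref{thm:main} are needed. First, the strict test survives $C^1$-small changes of the frame. The cone field of \eqref{eq:network} thus stays admissible under such changes, although it is a uniform limit of cone fields that are not admissible. Second, time must be continuous. For a fixed map $\phi$, condition \eqref{eq:strict} is open in the uniform topology.
\end{remark}

\section{Extended example: a matrix oscillator}
\label{sec:example}

Theorem \ref{thm:orthant} might suggest that an invariant cone field on a compact group can be repaired only when it is simplicial. The unitary group $U(m)$, $m\geq2$, shows otherwise.

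Write tangent vectors as $\delta U=iUH$ with $H$ Hermitian, and let $\calK$ be the invariant cone field $H\succeq0$. Its cones are not simplicial. For $a\in\mathbb{C}$, the Riccati equation $\dot U=aU^2-\bar aI$ defines a flow on $U(m)$ whose linearization is
\[
\dot H=(aU)^*H+H(aU).
\]
Solutions evolve by congruence, so each of these vector fields is a symmetry. The values $a=\frac12$ and $a=\frac i2$ give
\[
Y=\tfrac12(U^2-I),\quad Z=\tfrac i2(U^2+I),\quad [Z,Y]=iU .
\]
The bracket corresponds to $H=I$, which is interior to the cone. The one-form $\theta=\tr H=d\arg\det U$ is closed and lies in $\inte\calK^*$. By Proposition \ref{prop:bracket}, for small $\varepsilon>0$ the system
\[
\dot U=\tfrac12(U^2-I)+\tfrac{i\varepsilon}2\,(\mathrm{Im}\tr U)\,(U^2+I)
\]
is strictly differentially positive on all of $U(m)$, for a cone field within $O(\varepsilon)$ of $\calK$.

For $m=2$, the cone $H\succeq0$ is a round cone in $\real^4$. By Theorem \ref{thm:group}, translating it gives an admissible cone field neither on $U(2)$ nor on $\torus^4$. On $U(2)$, an arbitrarily small adjustment repairs this. On $\torus^4$, Theorem \ref{thm:threshold} demands a factor larger than $3$. The possibility of repair thus depends on the state space as well as on the shape of the cones.

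\section{Conclusions}

On a closed state space, the cone field is not a free parameter of a global analysis by strict differential positivity. On surfaces a generic smooth choice is admissible. From dimension three on, every cone field is uniformly close to an open set of cone fields that no flow contracts. On tori, small adjustments repair exactly the simplicial constant cone fields, and the threshold for round cones is $n-1$.

We have not described the closure of the admissible set in general. In particular, we do not know which invariant cone fields on nonabelian compact groups belong to it. Nor do we know whether, for $n\geq3$, nowhere density persists within the cone fields of simplicial shape, where no witness is available.

\appendix

\subsection{Proofs of Section \ref{sec:tools}}

\begin{proofof}{Lemma \ref{lem:witness}}
Fix $e\in\inte C$ and $\theta\in\inte C^*$. Let $\calS$ be the set of finite sums of maps $w\otimes\alpha$ with $w\in C$, $\alpha\in C^*$. It is convex and closed, because it is generated by a compact subset of the hyperplane $\{A\,|\,\theta(Ae)=1\}$.

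Suppose that $I=\sum_iw_i\otimes\alpha_i\in\calS$, with nonzero terms. Let $v$ span an extreme ray of $C$. The identity $v=\sum_i\alpha_i(v)w_i$ puts $w_i$ on this ray whenever $\alpha_i(v)>0$, and this happens for some $i$. That $\alpha_i$ must then vanish on every other extreme ray. The extreme rays are therefore linearly independent. Since they generate $C$, the cone is simplicial, contrary to the assumption.

Hence $I\notin\calS$. Separation gives $Q$ with $\tr Q<0$ and $\alpha(Qw)=\tr(Q(w\otimes\alpha))\geq0$ for all $w\in C$, $\alpha\in C^*$. Thus $QC\subseteq C$. After adding a small positive multiple of $e\otimes\theta$, we have $Q(C\nz)\subseteq\inte C$ and still $\tr Q<0$. By compactness, the inclusion persists when the source cone is slightly enlarged and the target cone is slightly reduced.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:trace}}
The map $A:=Q\,\partial\phi(x)$ sends $C_-\nz$ into $\inte C_-$, with ratio $\kappa\leq1/(n-1)$. By Brouwer's theorem, $Av=\mu v$ for some $v\in\inte C_-$ and $\mu>0$. For $z\in\real^n$ put
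\begin{align*}
M(z)&:=\inf\{s\in\real\,|\,sv-z\in C_-\},\\
m(z)&:=\sup\{s\in\real\,|\,z-sv\in C_-\}.
\end{align*}
Then $\|z\|:=M(z)-m(z)$ is a norm on $\real^n/\real v$. For small $s>0$, the Hilbert distance from $v$ to $v+sz$ is
\[
\log\frac{1+sM(z)}{1+sm(z)}=s\|z\|+O(s^2).
\]
Since $A(v+sz)=\mu(v+sAz/\mu)$, we get $\|Az\|\leq\kappa\mu\|z\|$. The other $n-1$ eigenvalues of $A$ thus have modulus at most $\kappa\mu$, and $\tr A\geq\mu-(n-1)\kappa\mu\geq0$. The left-hand side of \eqref{eq:div} equals $\tr A-\tr Q$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:bracket}}
Let $P:=I+\varepsilon Z\otimes\theta$. The cone field $\calK_\varepsilon$ is constant in the image of the given frame under $P$. In the new frame, $A(x)v$ is the coordinate vector of $P^{-1}[PV,f]$ in the old one. Expanding,
\begin{align*}
P^{-1}[PV,f]={}&[V,Y]+\varepsilon\theta(Y)[V,Z]+\varepsilon\theta(V)[Z,Y]\\
&+\varepsilon\big(V\theta(Y)-Y\theta(V)-\theta([V,Y])\big)Z\\
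&+O(\varepsilon^2),
\end{align*}
uniformly in $x$ and in unit vectors $v$. The second line is $\varepsilon\,d\theta(V,Y)Z=0$. For a contact pair, $p([V,Y])=p([V,Z])=0$, by \eqref{eq:test} applied to $\pm Y$ and $\pm Z$. Therefore
\[
p(A(x)v)=\varepsilon\,\theta(V)\,p([Z,Y])+O(\varepsilon^2).
\]
The coefficient of $\varepsilon$ is positive. It is bounded away from zero, since $\calX$ and the set of unit contact pairs are compact.
\end{proofof}

\subsection{Proofs of Section \ref{sec:invariant}}

\begin{proofof}{Theorem \ref{thm:group}}
Use a left-invariant frame and regard $f$ as a function with values in the Lie algebra. Then $A(x)v=(Vf)(x)-\mathrm{ad}_{f(x)}v$. The derivative $Vf$ has zero Haar mean, so the mean of $A$ is $\bar A=-\mathrm{ad}_{\bar f}$, where $\bar f$ is the mean of $f$.

The matrix $\bar A$ inherits \eqref{eq:test}, hence $e^{t\bar A}C\subseteq C$ for $t\geq0$. This one-parameter group lies in the compact adjoint group. Each of its elements is therefore a limit of elements with $t\geq0$, and the inclusion holds for all real $t$. Thus $p(\bar Av)=0$ for every contact pair. The continuous function $p(A(x)v)$ is nonnegative with zero mean, so it vanishes. Hence $-f$ is differentially positive too, and \eqref{eq:dp} is an equality. As $n\geq2$, the cones have nonzero boundary vectors, and \eqref{eq:strict} fails.
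\end{proofof}

The negative parts of Theorems \ref{thm:orthant} and \ref{thm:threshold} rest on one lemma.

\begin{lemma}
\label{lem:torus}
Let $\phi:\torus^n\to\torus^n$ be homotopic to the identity and contract $\calK$. Suppose that $C_-\subseteq\calK(x)$ and $\partial\phi(x)(\calK(x)\nz)\subseteq\inte C_+$ for all $x$. Then $(C_-,C_+)$ has no witness.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:torus}}
The map $\partial\phi^{k+1}(x)=\partial\phi(\phi^k(x))\,\partial\phi^k(x)$ is positive from $C_-$ to $C_+$. Its ratio is at most that of $\partial\phi^k(x)$ relative to $\calK$. By \eqref{eq:decay}, this is at most $1/(n-1)$ for all $x$ when $k$ is large. If $Q$ were a witness, a lift $\Phi$ of $\phi^{k+1}$ to $\real^n$ would satisfy \eqref{eq:div} everywhere. But $Q(\Phi(x)-x)$ is periodic, so its divergence has zero mean.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:orthant}}
If $C$ is not simplicial, take $C_\pm$ from Lemma \ref{lem:witness}. The cone fields with $C_-\Subset\calK(x)\Subset C_+$ for all $x$ form a neighborhood of $C$. By Lemma \ref{lem:torus}, none of them is contracted by a map homotopic to the identity. In particular none is admissible.

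If $C$ is simplicial, it is a limit of cones $\{v\,|\,Lv\in\real^n_+\}$ with $L$ a nonsingular integer matrix. It suffices to treat these cones. The map $x\mapsto Lx$ is a finite covering of $\torus^n$. Pull back through it the system \eqref{eq:network} and the cone field $\calK_\varepsilon$ of Proposition \ref{prop:bracket}. The strict test is local, so the resulting cone fields are admissible. They converge to $\{v\,|\,Lv\in\real^n_+\}$ as $\varepsilon\to0$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:threshold}}
Put $d:=n-1$. Suppose that $\lambda\leq d$, that \eqref{eq:pinch} holds, and that $\phi=\psi_T$ contracts $\calK$. By compactness there is $0<\lambda'<\lambda$ such that every $\partial\phi(x)$ maps $\calK(x)\nz$ into the interior of $C_+:=C(z+\lambda'B)$. Choose $\lambda'<\mu<d$ and let
\[
Q(s,y):=\big(s,\,-(y-sz)/\mu\big).
\]
For $b\in B$, the map $Q$ sends $(1,z+\lambda'b)$ to $(1,-\lambda'b/\mu)\in\inte C(B)$. Its trace is $1-d/\mu<0$. So $Q$ is a witness for $(C(B),C_+)$, which contradicts Lemma \ref{lem:torus}.

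For $\lambda>d$ we use a classical property of a simplex $S\subseteq B$ of maximal volume. Let $g$ be its centroid and $\beta_0,\dots,\beta_d$ its barycentric coordinates. Replacing the $i$th vertex by $y$ multiplies the volume by $|\beta_i(y)|$, so $\beta_i\leq1$ on $B$. These inequalities define the simplex $S':=g-d(S-g)$. With $z:=(d+1)g$ and $-S\subseteq B$, we obtain
\[
B\subseteq S'\subseteq z+dB .
\]
For $s>1$ close to $1$, it follows that $C(B)\Subset C(sS')\Subset C(z+\lambda B)$. The middle cone is simplicial, and Theorem \ref{thm:orthant} gives the required cone field. If $B$ is a ball, a regular inscribed simplex satisfies $\beta_i\leq1$ on $B$ and has $g=0$.
\end{proofof}

\subsection{Proofs of Section \ref{sec:general}}

The inequality in the next lemma is the one that characterizes convex surfaces in contact topology \cite{Giroux1991}.

\begin{lemma}
\label{lem:giroux}
Let $X$ be a smooth vector field without zeros on $\torus^2$, and fix a smooth area form. There is a smooth function $u$ with
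$\calL u:=Xu-u\dive X>0$
everywhere if and only if $X$ is Morse-Smale.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:giroux}}
Let $\chi_t$ be the flow of $X$ and $j_t$ its Jacobian determinant. The operators $u\mapsto(u\circ\chi_t)/j_t$ form a group with generator $\calL$.

[$\Leftarrow$] If there is no solution, the range of $\calL$ misses the open convex set of positive continuous functions. The Hahn-Banach theorem gives a probability measure $\nu$ with $\int\calL u\,d\nu=0$ for all smooth $u$. Since $\partial_t(1/j_t)=\calL(1/j_t)$, we get $\int j_t^{-1}d\nu=1$ for all real $t$. Every point either converges to an attracting closed orbit or lies on a repelling one. Hence $j_t^{-1}+j_{-t}^{-1}\to\infty$ pointwise as $t\to\infty$. This contradicts Fatou's lemma.

[$\Rightarrow$] The function $u(\chi_t(x))/j_t(x)$ is strictly increasing in $t$. On a closed orbit of period $T$ this forces $j_T\neq1$, so the orbit is hyperbolic. If $u$ had no zero, $\dive(X/u)=-\calL u/u^2$ would be negative everywhere, which is impossible. At a zero, $Xu>0$. So $\{u\geq0\}$ is a nonempty, proper, closed, forward invariant set, and the torus is not minimal.

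By Schwartz's theorem \cite{Schwartz1963}, a minimal set of a $C^2$ flow on a closed surface is a fixed point, a closed orbit, or the whole surface. Every minimal set of $X$ is thus an attracting or repelling closed orbit. Each limit set contains such an orbit, and so equals it. Infinitely many closed orbits would accumulate on a compact invariant set, hence on a hyperbolic closed orbit, which is impossible.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:surface}}
On the torus, $\calK$ is the orthant in the frame $(X_1,X_2)$. Let $(\alpha_1,\alpha_2)$ be the dual frame and use the area form $\alpha_1\wedge\alpha_2$. Then
\[
\alpha_2([X_1,X_2])=-\dive X_1,\quad \alpha_1([X_2,X_1])=-\dive X_2 .
\]
Up to scaling, the contact pairs are $(X_1,\alpha_2)$ and $(X_2,\alpha_1)$. For $f=f_1X_1+f_2X_2$, the strict test therefore reads
\[
X_1f_2-f_2\dive X_1>0,\qquad X_2f_1-f_1\dive X_2>0 .
\]
The two inequalities are decoupled, and Lemma \ref{lem:giroux} applies to each.

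On the Klein bottle, necessity follows by lifting $f$. For sufficiency, note that the deck involution $\iota$ reverses orientation, so it exchanges the two edges. Take $X_2=\iota_*X_1$. If $f_2$ solves the first inequality, then $f_1=f_2\circ\iota$ solves the second. The resulting $f$ is invariant under $\iota$ and descends.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:dense}}
By Peixoto's theorem \cite{Peixoto1962}, Morse-Smale vector fields are $C^r$-open and dense on the torus. Apply it to the edge fields, after smoothing them if necessary, and use Theorem \ref{thm:surface}. On the Klein bottle, perturb $X_1$ and set $X_2=\iota_*X_1$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:pinning}}

\textbf{1)} \underline{Constants}:
Take a chart centered at $x_0$, and write $D_r$ for the closed coordinate ball of radius $r$. Lemma \ref{lem:witness} gives cones $C_-\Subset\calK(x_0)\Subset C_+$ and a witness $Q$.

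The endpoints of nonconstant strictly conal curves in $\calV$ that start at $x_0$ form an open set. So do the starting points of those that end at $x_0$. Both sets contain $x_0$. Choose $r$, and decrease $\eta$ if necessary, so that $D_{3r}$ lies in both sets and
\begin{equation}
\label{eq:local}
C_-\Subset\calK(x),\qquad\calK^{2\eta}(x)\subseteq C_+\qquad\mbox{on }D_{3r}.
\end{equation}
Every finite subset of $D_{3r}$ then lies on a closed strictly conal curve in $\calV$.

Fix a vector $e_0$ such that $C_-$ contains the closed unit ball about $e_0$, and a linear form $\ell$ with $\ell(v)\geq|v|$ on $C_+$. Put $c_0:=|e_0|+2$ and $c_1:=c_0(1+2|\ell|)$. Choose $\delta>0$ with
\begin{equation}
\label{eq:delta}
n\|Q\|c_1\delta<r|\tr Q| ,
\end{equation}
where $\|Q\|$ is the Euclidean operator norm. In particular $c_1\delta<r$.

\textbf{2)} \underline{A closed curve just outside the cones}:
The set $\Omega:=(\inte\calK^\eta)\setminus\calK$ is open in $T\calX$. Its fibers are homeomorphic to $\mathbb{S}^{n-2}\times\real^2$, so they are path connected because $n\geq3$. We construct a smooth embedded closed curve $\gamma_1$ in $\calV$ with velocity in $\Omega$, and a finite set $E\subseteq\gamma_1\cap\inte D_{3r}$, such that every point of $D_{2r}$ is within $\delta$ of $E$.

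Start from a closed strictly conal curve in $\calV$ through a finite $\delta/2$-dense subset of $D_{2r}$. Cover it by finitely many charts and subdivide it finely, with the points of that subset among the vertices. The chord issued from a vertex $y$ then lies in $\inte\calK(y)$. Write it as a sum of two nonzero boundary vectors of $\calK^{\eta/2}(y)$. Their lengths are at most a constant times that of the chord, because $\theta$ is uniformly positive on unit vectors of $\calK^{\eta/2}$ along the curve. Replace each arc by the corresponding two segments. For a fine subdivision, uniform continuity shows that this closed polygon lies in $\calV$ and has velocity in $\Omega$.

At a corner $y$, choose a path $v:[0,1]\to\Omega\cap T_y\calX$ from the incoming to the outgoing velocity. Insert the arc $s\mapsto y+\varepsilon\int_0^{s/\varepsilon}v$, $0\leq s\leq\varepsilon$. Absorb the offset, of size $O(\varepsilon)$, along the next segment with a fixed cutoff function. For small $\varepsilon$ the result is a closed $C^1$ curve with velocity in $\Omega$. Since $n\geq3$, a $C^1$-small perturbation makes it smooth and embedded. These changes move the curve by less than $\delta/2$ if they are small enough, which gives $\gamma_1$ and $E$.

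\textbf{3)} \underline{A second curve}:
We have $\dot\gamma_1\notin\calK$ and $\theta(\dot\gamma_1)>0$, so the line $\real\dot\gamma_1$ meets $\calK$ only at $0$. Separation and a partition of unity give a smooth covector field $p\in\inte\calK^*$ along $\gamma_1$ with $p(\dot\gamma_1)=0$.

Identify a compact tubular neighborhood $\calT\subseteq\calV$ of $\gamma_1$ with a disc bundle in $\ker\theta|_{\gamma_1}$, by the exponential map. Let $\pi:\calT\to\gamma_1\cong\mathbb{S}$ be the projection, and let $\tau:\calT\to\real$ be given on each fiber by $p$. Along $\gamma_1$, we have $d\tau=p$, and $d\pi$ is a positive multiple of $\theta$. After shrinking $\calT$, there are $c>0$ and $0<\eta_0<\eta$ such that, on $\calT$,
\begin{align}
d\pi(v)&>0 &&\mbox{for }v\in\calK^{2\eta}\nz,\label{eq:pi}\\
d\tau(v)&\geq c|v|_x &&\mbox{for }v\in\calK^{\eta_0}(x).\label{eq:tau}
\end{align}
Here $|v|_x$ is the Riemannian norm.

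The bundle $\ker\theta\cap\ker p$ over $\gamma_1$ has rank $n-2\geq1$, and it is trivial over each arc between consecutive points of $E$. It therefore has a smooth section that vanishes exactly on $E$, to infinite order. A small multiple of this section is a closed curve $\gamma_2\subseteq\inte\calT$ with velocity in $\inte\calK^\eta$. With $\Gamma:=\gamma_1\cup\gamma_2$, we have
\[
\gamma_1\cap\gamma_2=E,\qquad\tau=0\mbox{ on }\Gamma .
\]
Fix $L>0$ with $|\tau|\leq L\,\mathrm{dist}(\cdot,\Gamma)$ on $\calT$.

\textbf{4)} \underline{The perturbation}:
Write $S[\rho]$ for the closed Riemannian $\rho$-neighborhood of a set $S$. Choose small disjoint open arcs $J_a\subseteq\gamma_1$ about the points $a\in E$, with union $J$. Then choose $\rho>0$ so small that
\begin{itemize}
\item[(a)] $\Gamma[\rho]\subseteq\inte\calT$;
\item[(b)] $\Gamma[\rho]\cap\pi^{-1}(J_a)$ lies within coordinate distance $\delta$ of $a$, for each $a\in E$;
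\item[(c)] $\gamma_1[\rho]\cap\gamma_2[\rho]\subseteq\pi^{-1}(J)$.
\end{itemize}
Put $\sigma:=\rho/(1+2L/c)$. Let $h:\calX\to[0,\eta]$ be smooth, equal to $\eta$ on $\Gamma$, and supported in $\Gamma[\sigma]$. Let $\calN$ be the set of cone fields $\calK'$ for which $\gamma_1$ and $\gamma_2$ are strictly conal and
\[
\calK'\Subset\calK^{h+\eta_0}\mbox{ on }\calT\cup D_{3r},\qquad C_-\Subset\calK'\mbox{ on }D_{3r}.
\]
This set is open and contains $\calK^h$. From now on, fix $\calK'\in\calN$ and maps $\psi_t$ as in the statement. The word conal refers to $\calK'$.

\textbf{5)} \underline{The curves are trapped}:
We claim that every closed conal $C^1$ curve in $\calT$ with nonzero velocity lies in $\Gamma[\rho]$. On $\calT\setminus\Gamma[\sigma]$ we have $\calK'\subseteq\calK^{\eta_0}$. There, by \eqref{eq:tau}, $\tau$ increases along the curve at rate at least $c$ per unit length. The curve is closed, so it must meet $\Gamma[\sigma]$. At both ends of any excursion from $\Gamma[\sigma]$ we have $|\tau|\leq L\sigma$. The excursion thus has length at most $2L\sigma/c$, which proves the claim.

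Each $\psi_t(\gamma_i)$ is a closed conal curve with nonzero velocity. The set of $t\in[0,T]$ for which it lies in $\calT$ contains $0$ and is closed. By the claim and (a), it is also open. Hence $\psi_t(\gamma_i)\subseteq\Gamma[\rho]$ for all $t$ and $i=1,2$.

\textbf{6)} \underline{The common points are trapped}:
The circle map $\pi\circ\psi_t|_{\gamma_i}$ has degree one, and positive derivative by \eqref{eq:pi}. So $\psi_t(\gamma_i)$ meets each fiber $\pi^{-1}(s)$ in exactly one point $z_i(t,s)$. By uniqueness and compactness, this point is continuous in $t$.

Let $s\notin J$. By (c), the sets $\gamma_1[\rho]$ and $\gamma_2[\rho]$ meet the fiber over $s$ in disjoint compact sets. The point $z_i(t,s)$ stays in their union and starts in the $i$th, so it stays in the $i$th. Thus $\psi_t(\gamma_1)$ and $\psi_t(\gamma_2)$ meet only over $J$.

For $a\in E$, the point $\psi_t(a)$ lies on both curves. Therefore $\pi(\psi_t(a))\in J$, and by continuity $\pi(\psi_t(a))\in J_a$. By (b),
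\begin{equation}
\label{eq:pinned}
|\psi_t(a)-a|\leq\delta\qquad\mbox{for }a\in E,\ 0\leq t\leq T .
\end{equation}

\textbf{7)} \underline{The ball is trapped}:
Let $x\in D_r$. Choose $a,b\in E$ within $\delta$ of $x-\delta e_0$ and $x+\delta e_0$, respectively. Then $x-a$ and $b-x$ belong to $C_-$, so the broken line $\zeta$ from $a$ through $x$ to $b$ is conal. By \eqref{eq:pinned}, the endpoints of $\psi_t(\zeta)$ stay within $c_0\delta$ of $x$.

Whenever $\psi_t(\zeta)\subseteq D_{3r}$, its velocity lies in $C_+$ by \eqref{eq:local}. Its Euclidean length is then at most
\[
\ell\big(\psi_t(b)-\psi_t(a)\big)\leq2|\ell|c_0\delta .
\]
So the whole curve lies within $c_1\delta<r$ of $x$, and hence in $D_{2r}$. By continuity in $t$, it never leaves $D_{3r}$. In particular,
\begin{equation}
\label{eq:ball}
|\psi_T(x)-x|\leq c_1\delta\qquad\mbox{for all }x\in D_r .
\end{equation}

\textbf{8)} \underline{Conclusion}:
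On $D_{3r}$ we have $C_-\subseteq\calK'\subseteq C_+$. If \eqref{eq:floor} failed, Lemma \ref{lem:trace} would apply to $\psi_T$ at every point of $D_r$. Integrate \eqref{eq:div} over $D_r$ and use the divergence theorem with \eqref{eq:ball}. Since the ratio of boundary area to volume is $n/r$, this gives
\[
|\tr Q|\leq\frac nr\,\|Q\|\,c_1\delta ,
\]
which contradicts \eqref{eq:delta}.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Let $\calK$ be any cone field. It has a closed strictly conal curve, by the usual argument for compact spacetimes \cite[Proposition 6.4.2]{Hawking1973}. Indeed, let $I^+(x)$ be the set of endpoints of nonconstant strictly conal curves from $x$. These sets are open, and they cover $\calX$, as one sees by following $e$ backward. Take a finite subcover $I^+(x_1),\dots,I^+(x_k)$. Each $x_i$ lies in some $I^+(x_j)$, and iterating this relation produces a cycle.

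Let $x_0$ be a point of the resulting curve. If $\calK(x_0)$ is simplicial, replace each section $\calK(x)\cap\{\theta=1\}$ by its closed $\varepsilon$-neighborhood in that hyperplane. This is an arbitrarily small perturbation, and the curve stays strictly conal. The new sections are not polytopes, because $n-1\geq2$.

Now apply Theorem \ref{thm:pinning} with $\calV=\calX$. By \eqref{eq:decay} and \eqref{eq:floor}, no member of $\calN$ is admissible. As $\eta$ is arbitrary, every neighborhood of the original cone field contains a nonempty open set with no admissible member.

If $\calK$ is smooth and has a shape that is not simplicial, the preliminary perturbation is unnecessary. The cone field $\calK^h$ is then smooth and has the same shape, which proves the second statement.
\end{proofof}

\end{document}
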